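\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\epsilon}
\newcommand{\der}{\mathrm{d}}
\newcommand{\FER}{P_\mathsf{f}}
\newcommand{\BER}{P_\mathsf{b}}
\newcommand{\Er}{E_\mathsf{r}}
\newcommand{\dmax}{d_\mathsf{max}}

\begin{document}

\title{Near-Optimal Constraint Length and Latency Under Low-Complexity Window Decoding Over Binary-Input Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much memory and latency an efficiently decodable code needs at a small gap $\delta$ to the capacity of a binary-input memoryless symmetric channel. For a bit error rate $\mathrm{e}^{-z}$ below a fixed power of $\delta$, every linear code needs overall constraint length (trellis state dimension) of order $z/\delta$ and latency of order $z/\delta^2$. The scaling laws of spatially coupled low-density parity-check (SC-LDPC) codes call for constraint length of order $z/\delta^2$. We prove that both limits can be met simultaneously, up to a factor $\delta^{-\alpha}$ for any fixed $\alpha>0$, with $O(\log(1/\delta))$ encoding and decoding operations per bit, uniformly in $z\ge1$. The codes are periodically time-varying, and their checks have widely different spans. For fixed $\delta$ and large $z$, we remove the factor $\delta^{-\alpha}$ at a cost per bit that depends on $\delta$ but not on $z$. Near capacity, linear-time decoding then attains asymptotically one quarter of the optimal error exponent per constraint length, which is linear in $\delta$. Finally, we consider long randomized irregular SC-LDPC chains over the erasure channel, with mean variable degree polylogarithmic and maximum variable degree polynomial in $1/\delta$. Under belief propagation with any fixed number of iterations and any window size, their exponent is at most $\delta^{3/2}$ up to logarithmic factors.
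\end{abstract}

\section{Introduction}
Spatially coupled low-density parity-check (SC-LDPC) codes~\cite{Jime99,Lent10} are convolutional codes that can be decoded efficiently at large constraint lengths. Under belief propagation (BP) they approach the capacity of the binary erasure channel (BEC)~\cite{Kude11} and of every binary-input memoryless symmetric (BMS) channel~\cite{Kude13}. A window decoder~\cite{Iye12} makes their latency independent of the length of the chain. The designer of such a code spends two resources: the memory that connects the past of the codeword to its future, and the delay of the decoder.

Finite-length scaling laws predict the error rate that these resources buy. Building on the analysis of uncoupled codes in~\cite{Amra09}, Olmos and Urbanke~\cite{Olmo15} proposed such a law for SC-LDPC codes over the BEC. Sokolovskii, Graell i Amat, and Br\"annstr\"om~\cite{Soko20} refined it and extended it to window decoding; see~\cite{Qiu26} for later developments. These laws are heuristic but agree well with simulations. They predict an error exponent per constraint length that is quadratic in the gap to the threshold. According to~\cite{Soko20}, a larger window does not improve this exponent once the decoding wave fits inside, and full BP decoding doubles it.

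Convolutional codes can do much better. At gap $\delta$ to capacity, their optimal exponent per constraint length is linear in $\delta$~\cite{Yudk64,Vite67,Forn74}, so that a memory of order $1/\delta$ does the work of a block length of order $1/\delta^2$. However, the cost of Viterbi decoding is exponential in the constraint length, and sequential decoding has unbounded mean cost above the cutoff rate~\cite{Jaco67}. On the BEC one can resort to Gaussian elimination. On general BMS channels, polar codes with large kernels attain block length $\delta^{-2-\alpha}$ for any $\alpha>0$~\cite{Guru22,Wang21a}, and multilevel concatenated codes attain a block error exponent of order $\delta^2$ in linear time~\cite{Blok82,Wang09}. These results concern latency. To our knowledge, no decoder of polynomial worst-case complexity was known to retain the advantage in memory on a general BMS channel.

In this paper, we show that this advantage is compatible with low complexity. Our main result, Theorem~\ref{thm:main}, gives codes with error probability $\mathrm{e}^{-z}$, constraint length $z\delta^{-1-\alpha}$, and latency $z\delta^{-2-\alpha}$ that are encoded and decoded with $O(\log(1/\delta))$ operations per bit. It holds for every fixed $\alpha>0$, all small $\delta$, and all $z\ge1$. When $z$ exceeds a constant multiple of $\ln(1/\delta)$, no linear code and no decoder can improve either quantity by more than $O(\delta^{-\alpha})$. The key idea is to close each parity check at the shortest scale at which it is known to be needed. In a polarization tree that is pruned in this way, the constraint length is governed by the number of leaves, which is about the square root of the component code length. For fixed $\delta$ and large $z$, we then obtain the optimal orders exactly, with an explicit exponent (Theorem~\ref{thm:exp}). Finally, we prove that optimizing the degree distribution, the coupling width, and the window of a randomized SC-LDPC ensemble with moderate degrees cannot give such an exponent over the BEC, for any fixed number of BP iterations (Theorem~\ref{thm:bp}).

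The building blocks are known. We use large kernels~\cite{Arik09,Guru22,Wang21a}, pruning~\cite{Wang21b}, expander codes~\cite{Sips96,Spie96}, and multilevel concatenation~\cite{Forn66,Blok82,Wang09}. We prove the versions that we need. The bounds on the constraint length, their combination with near-optimal latency at every error probability, and the bound for SC-LDPC ensembles are the contributions of this paper.

\section{Preliminaries}
\label{sec:prelim}

We fix a BMS channel with transition densities $w(y|x)$ and capacity $C\in(0,1)$ bits. Let $\bar w(y)=(w(y|0)+w(y|1))/2$. For $Y\sim w(\cdot|0)$, the information density $\imath=\log_2(w(Y|0)/\bar w(Y))$ has mean $C$ and variance $V\in(0,\infty)$. The binary entropy function $h_2$ satisfies $2\min\{p,1-p\}\le h_2(p)\le2\sqrt p$.

All codes are binary and linear, and their bits are transmitted in a fixed order. A parity check \emph{straddles} the cut between two consecutive bits if it involves bits on both sides. The \emph{constraint length} $\nu$ of a code is the least number such that some parity-check matrix has at most $\nu$ straddling rows at every cut. Equivalently, $2^\nu$ is the largest number of states of the minimal trellis~\cite{McEl96}. This is the overall constraint length: it counts the open checks and does not restrict their spans. If we group the bits into spatial positions of $\nu$ bits and regard the partial sums of the open checks as punctured bits, we obtain a chain with $O(\nu)$ variables per position in which only neighboring positions are coupled.

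A decoder has \emph{latency} $D$ if it estimates code bit $i$ from the first $i+D$ channel outputs. We denote the frame and bit error rates for a uniformly chosen codeword by $\FER$ and $\BER$. Our chains repeat one terminated \emph{segment}, and the decoding window advances one segment at a time. The chain has the rate, constraint length, and bit error rate of the segment, and its latency is at most the length of the segment. Its frame error rate is at most the number of segments times that of one segment. It therefore suffices to construct the segment.

Complexity is measured in the worst case, and an arithmetic operation on likelihoods has unit cost. We prove that the codes exist and make no claim about the time needed to find them.

\subsection{Finite-Length Scaling of SC-LDPC Ensembles in~\cite{Olmo15,Soko20}}

Consider a regular SC-LDPC ensemble with $N$ bits per position and threshold $\e^*$, used over a BEC with erasure probability $\e<\e^*$. To exponential order in $N$, the law in~\cite{Soko20} predicts the waterfall error rate
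\begin{equation}
\FER\approx\exp\left(-\kappa N(\e^*-\e)^2\right)
\label{eq:old}
\end{equation}
under window decoding, where $\kappa$ depends on the degrees but not on the window size. Under full BP decoding, $\kappa$ is replaced by $2\kappa$, since two waves must be stopped. The gap $\e^*-\e$ is at most the gap to capacity $\delta$. Hence~\eqref{eq:old} calls for $N$, and with it the number of straddling checks, to be at least of order $z/\delta^2$ for an error rate $\mathrm{e}^{-z}$. We use~\eqref{eq:old} only for comparison.

\subsection{Limits for Arbitrary Codes and Decoders}

The benchmark is the following finite-length form of the converses of Viterbi~\cite{Vite67} and Pinsker~\cite{Pins67}.

\begin{theorem}
\label{thm:conv}
For every $\eta>0$ there are $a,\delta_0>0$ such that, for $0<\delta<\delta_0$, every code of rate at least $C-\delta$ and constraint length $\nu$ and every decoder of latency $D$ satisfy
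\begin{equation}
\BER\ge\delta^{a}\exp\left(-(1+\eta)\min\left\{\frac{2\delta\nu}{V},\frac{\delta^2D}{2V}\right\}\right).
\label{eq:conv}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix a small $\eta_1>0$. By truncating, centering, and rescaling $-\imath$, we find a bounded function $\varphi$ with $\E\varphi=0$, $\E[\varphi\imath]=-1$, and $\E\varphi^2\le(1+\eta_1)/V$ under $w(\cdot|0)$. For $m\in\{1,2\}$, put $t=(m+2\eta_1)\delta$ and let $w'$ be the BMS channel with $w'(y|0)=w(y|0)(1+t\varphi(y))$. For small $\delta$, its capacity satisfies
\begin{align*}
C'&\le\E\left[(1+t\varphi)\left(\imath+\log_2(1+t\varphi)\right)\right]\\
&=C-t+O(t^2)\le C-(m+\eta_1)\delta .
\end{align*}
Let $X$ be the codeword, $n$ its length, and $Y'$ the output of $w'$.

For $m=1$, put $M=D+1$ and give the estimator of $X_i$ all earlier code bits. By the chain rule,
\[
\sum_iH(X_i|X_{<i},Y')\ge n(C-\delta-C')\ge\eta_1\delta n .
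\]

For $m=2$, put $M=\lfloor\nu/\delta\rfloor+1$ and cut the word after every $M$ bits. Give the estimator of a bit in block $B$ all code bits outside $B$. At each cut, require the left part of every straddling check to have even parity. This imposes at most $\nu n/M\le\delta n$ constraints, and the resulting subcode is a direct sum of codes supported on the blocks. Hence $\sum_BH(X_B|X_{B^c})\ge n(C-2\delta)$, and
\[
\sum_BH(X_B|X_{B^c},Y'_B)\ge n(C-2\delta-C')\ge\eta_1\delta n .
\]

In both cases, an estimator can simulate the outputs of $w$ for the bits that it is given, so it reads at most $M$ true outputs. Let $p'$ be the average error probability of these estimators when the true outputs come from $w'$. Fano's inequality gives $h_2(p')\ge\eta_1\delta$, so $p'\ge(\eta_1\delta/2)^2$. With $q=1+\eta_1$, H\"older's inequality gives
\[
p'\le\BER^{1-1/q}\left(\E(1+t\varphi)^q\right)^{M/q}.
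\]
Therefore,
\[
\BER\ge(p')^{q/(q-1)}\exp\left(-M\left(\tfrac12qt^2\,\E\varphi^2+O(t^3)\right)\right).
\]
For small $\eta_1$, the two values of $m$ yield~\eqref{eq:conv}.
\end{IEEEproof}

Thus, if $z\ge2a\ln(1/\delta)$, then $\BER\le\mathrm{e}^{-z}$ requires $\nu=\Omega(z/\delta)$ and $D=\Omega(z/\delta^2)$.

\section{Scaling Law Under Low-Complexity Window Decoding}
\label{sec:main}

In this section, we show that both limits can be approached at once.

\begin{theorem}
\label{thm:main}
For every BMS channel with capacity $C\in(0,1)$ and every $\alpha>0$, there are $c,\delta_0>0$ with the following property. For all $0<\delta<\delta_0$ and all $z\ge1$, there is a linear code of rate at least $C-\delta$ whose constraint length $\nu$, length $n$, and frame error rate satisfy
\[
\nu\le z\delta^{-1-\alpha},\qquad n\le z\delta^{-2-\alpha},\qquad\FER\le\mathrm{e}^{-z},
\]
with an encoder and a decoder that use at most $c\ln(1/\delta)$ operations per bit.
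\end{theorem}

The code has two kinds of checks. Checks of the first kind bring the rate close to capacity and are closed as early as possible. Checks of the second kind run through the whole segment and remove the few errors that remain. We start with the second kind.

\subsection{Correcting Residual Errors With Few Long Checks}

\begin{lemma}
\label{lem:tail}
Let $u_j\in\F_2^{M_j}$, $j=1,\ldots,J$, be linear functions of the word, with $M_j\le M$. For an integer $t\ge1$ and for $z\ge1$, put
\[
d=8+\lceil\log_2(1+M/t)\rceil,\qquad r=Jtd .
\]
One can append a tail of $O(r+z)$ bits, linear in the word, such that:
\begin{enumerate}
\item the constraint length grows by $O(r)$;
\item except with probability $\mathrm{e}^{-z}$ over the noise in the tail, the receiver recovers each $u_j$ from any estimate with at most $t$ errors;
\item given the $u_j$ or their estimates, encoding and decoding take $O(d\sum_jM_j+r+z)$ operations.
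\end{enumerate}
The implied constants depend only on the channel.
\end{lemma}

\begin{IEEEproof}
We use expander syndromes as in~\cite{Sips96}. Take $d$ groups of $B=3\cdot2^{16}t$ checks, and join each bit of $u_j$ to one uniformly chosen check in each group. For a set of $s\le3t$ bits, each of the $ds$ choices repeats an earlier one with conditional probability at most $s/B$. The probability that some set of size $s$ has fewer than $7ds/8$ neighbors is thus at most
\[
\left(\frac{\mathrm{e}M}{s}\right)^{s}2^{ds}\left(\frac sB\right)^{ds/8}
\le\left(\frac{\mathrm{e}M}{3t\,2^{d}}\right)^{s}\le2^{-8s}.
\]
These bounds sum to less than one, so we can fix a graph in which all these sets expand. Split the checks into checks of degree at most $\lceil M_j/B\rceil$. This at most doubles their number and preserves expansion. Let $H_j$ be the resulting matrix.

Suppose that the receiver knows $H_ju_j$. It repeatedly flips a bit of its estimate that has at least $3d/4$ unsatisfied checks. Each flip reduces the number of unsatisfied checks by at least $d/2$, and initially there are at most $dt$. Hence there are at most $2t$ flips, and never more than $3t$ errors. A set of $s\in[1,3t]$ errors has at least $3ds/4$ checks that meet it exactly once, so a flip is available until all errors are gone. With a counter for each bit, the cost is $O(d(M_j+t))$.

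It remains to convey the $O(r)$ bits of the syndromes. Spielman's linear codes~\cite{Spie96} have constant rate, correct a constant fraction $\beta_0$ of errors, and are encoded and decoded in linear time. Encode the syndromes with such a code, of length $m=O(r)$, and send each bit $K$ times in a row. If $Z<1$ is the Bhattacharyya parameter of the channel, decoding fails with probability at most $2^mZ^{K\beta_0m}$. This is at most $\mathrm{e}^{-z}$ for some $K=O(1+z/m)$. The tail is specified by one check for the first copy of each of the $m$ bits, together with checks that equate adjacent bits. At most $m+1$ of these straddle any cut.
\end{IEEEproof}

\subsection{Kernels With Few Undecided Outputs}

A \emph{pair} $(X,Y)$ consists of a uniform bit $X$ and side information $Y$. Its entropy is $h=H(X|Y)$. Take $\ell$ independent copies $(\mathbf X,\mathbf Y)$ and an invertible matrix $G\in\F_2^{\ell\times\ell}$, called the kernel, and put $U=G\mathbf X$. The $j$-th \emph{child} is the pair $(U_j,(\mathbf Y,U_{<j}))$, with entropy $h_j$. By the chain rule,
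\begin{equation}
\textstyle\sum_{j=1}^{\ell}h_j=\ell h .
\label{eq:chain}
\end{equation}
The next lemma is a version of the local polarization theorems of~\cite{Guru22,Wang21a}.

\begin{lemma}
\label{lem:kernel}
Let $0<\gamma<1/8$ and $g(h)=\min\{h,1-h\}^\gamma$. For every sufficiently large $\ell$, depending only on $\gamma$, every pair has a kernel with
\[
\textstyle\sum_{j=1}^\ell g(h_j)\le\ell^{1/2+4\gamma}g(h).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Case 1: $\ell^{-2}\le h\le1-\ell^{-2}$.} Choose $G$ uniformly among the invertible matrices. Two distinct words give the same $U_{\le k}$ with probability at most $2^{-k}$. With $S=-\log_2P(\mathbf X|\mathbf Y)$, Jensen's inequality gives
\[
\E_G\,H(\mathbf X|\mathbf Y,U_{\le k})\le\E\log_2\left(1+2^{S-k}\right).
\]
Since $\E S=\ell h$, this and~\eqref{eq:chain} imply
\begin{align}
\textstyle\E_G\sum_{j>k}h_j&\le\E\log_2\left(1+2^{S-k}\right),\label{eq:up}\\
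\textstyle\E_G\sum_{j\le k}(1-h_j)&\le\E\log_2\left(1+2^{k-S}\right).\label{eq:down}
\end{align}
The variable $S$ is a sum of $\ell$ independent copies of $\jmath=-\log_2P(X|Y)\ge0$, and $\E2^{\jmath}\le2$. Hence $\E2^{\pm s(\jmath-h)}\le1+O(s^2)$ for $0\le s\le1/2$, with an absolute constant. Take $s=\ell^{-1/2}$ and use $\ln(1+x)\le x^s/s$. Then~\eqref{eq:up} at $k=\lceil\ell h+\ell^{1/2+\gamma}\rceil$ and~\eqref{eq:down} at $k=\lfloor\ell h-\ell^{1/2+\gamma}\rfloor$ are both $O(\sqrt\ell\,2^{-\ell^\gamma})$. If either $k$ lies outside $[0,\ell]$, the corresponding sum is empty.

For some $G$, all but $2\ell^{1/2+\gamma}+2$ children therefore have $\min\{h_j,1-h_j\}=O(\sqrt\ell\,2^{-\ell^\gamma})$. For large $\ell$ we obtain $\sum_jg(h_j)\le\ell^{1/2+2\gamma}$, which suffices because $g(h)\ge\ell^{-2\gamma}$.

For the other two cases, put $m=\lceil1/\gamma\rceil+2$. By the Gilbert--Varshamov bound, for large $\ell$ there is a linear code $\mathcal B$ of length $\ell$, minimum distance at least $4m$, and redundancy at most $\sqrt\ell$. Note that
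\begin{equation}
(\ell x)^m\le x\,\ell^{-1/\gamma}\quad\text{for }0\le x\le\ell^{-2}.
\label{eq:small}
\end{equation}

\emph{Case 2: $h<\ell^{-2}$.} Let the first rows of $G$ form a parity-check matrix of $\mathcal B$. A hard decision on $X$ is wrong with probability at most $h$. The syndrome and $\mathbf Y$ thus determine $\mathbf X$ except with probability $(\ell h)^{2m}$. By Fano's inequality, each later child has $h_j\le2(\ell h)^m$. By~\eqref{eq:small}, these children contribute at most $2h^\gamma$ in total. The first children number at most $\sqrt\ell$ and have $h_j\le\ell h$. Hence $\sum_jg(h_j)\le(\ell^{1/2+\gamma}+2)g(h)$.

\emph{Case 3: $x=1-h<\ell^{-2}$.} Let the first $k\ge\ell-\sqrt\ell$ rows of $G$ generate $\mathcal B$. The biases $b_i=\E[(-1)^{X_i}|Y_i]$ satisfy $\E b_i^2\le2x$ by Pinsker's inequality. Entropy is at least collision entropy, so Parseval's identity gives
\begin{align*}
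\sum_{j\le k}(1-h_j)&\le\E\log_2\sum_{c\in\mathcal B}\ \prod_{i:c_i=1}b_i^2\\
&\le\frac1{\ln2}\sum_{v\ge4m}(2\ell x)^v\le(\ell x)^m
\end{align*}
for large $\ell$. The remaining children have $1-h_j\le\ell x$ by~\eqref{eq:chain}. We conclude as in Case 2.
\end{IEEEproof}

\subsection{The Code and Its Decoder}

We now begin the proof of Theorem~\ref{thm:main}. Choose $\gamma\in(0,1/8)$ with
\[
\beta=\frac{22\gamma}{1-8\gamma}<\min\{\alpha,1\},
\]
and take $\ell\ge4$ from Lemma~\ref{lem:kernel}. In the rest of this section, constants may depend on $\alpha$ and the channel, and $\delta$ is sufficiently small, independently of $z$. Put $\theta=\delta^3$, and let the component length $N=\ell^T$ be the least power of $\ell$ with
\begin{equation}
\theta^{-\gamma}N^{1/2+4\gamma}\le\delta N/4 .
\label{eq:N}
\end{equation}
Then $N=O(\delta^{-2-\beta})$.

We grow a tree of pairs whose root is the channel with uniform input. A node of entropy $h$ is a \emph{good leaf} if $h\le\theta$. Otherwise, it is a \emph{frozen leaf} if $h\ge1-\theta$ or if its depth is $T$. Every other node is split by its kernel from Lemma~\ref{lem:kernel}.

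By that lemma, the values $g(h)$ at depth $\tau$ sum to at most $\ell^{\tau(1/2+4\gamma)}$. The number $A_\tau$ of nodes at depth $\tau$ with $\theta<h<1-\theta$ thus satisfies
\[
A_\tau\le\theta^{-\gamma}\ell^{\tau(1/2+4\gamma)}.
\]
Let $J$ be the number of leaves. Summing the geometric series and using~\eqref{eq:N}, we obtain
\begin{equation}
A_T\le\frac{\delta N}{4},\qquad J\le\ell\sum_{\tau<T}A_\tau\le\frac{\ell\delta N}{4}.
\label{eq:leaves}
\end{equation}

The segment consists of $W$ components of length $N$ and a tail, where
\[
t=\lceil z+\ln(2J)\rceil,\qquad W=\lceil t\ln^2(1/\delta)\rceil .
\]
To a word $x\in\F_2^{WN}$ we associate a vector $u_v$ for each node $v$. The root has $u_v=x$. At a split node, divide $u_v$ into groups of $\ell$ consecutive bits and apply the kernel to each group. The $j$-th outputs, in their natural order, form the vector of the $j$-th child. This has two consequences.
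\begin{itemize}
\item The map from $x$ to the vectors of the leaves is a linear bijection.
\item At depth $\tau$, the vector $u_v$ has $WN\ell^{-\tau}$ bits. Its $i$-th bit depends only on the $i$-th interval of $\ell^\tau$ consecutive bits of $x$.
\end{itemize}
The code consists of the words with $u_v=0$ at every frozen leaf, followed by the tail of Lemma~\ref{lem:tail} for the vectors of the good leaves. We apply that lemma with the above $t$, with $M=WN$, and with $z+1$ in place of $z$. Its parameters satisfy
\begin{equation}
d=O(\ln(1/\delta)),\qquad r=O(\delta Nt\ln(1/\delta)),
\label{eq:r}
\end{equation}
and the tail has $O(r)$ bits, since $z\le t$.

The encoder places the message in the good leaves, inverts the kernels, and computes the tail. The decoder first decodes the tail. It then traverses the tree depth first, visiting children in order. On entering a child, it computes the posterior of each bit from the $\ell$ posteriors of its group and the decided bits of the earlier siblings. At a frozen leaf, the vector is known. At a good leaf, the decoder takes hard decisions and corrects them by Lemma~\ref{lem:tail}. When all children of a node are decided, it inverts the kernel to decide that node.

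\subsection{Rate, Constraint Length, and Error Probability}

\emph{Rate.} Give a leaf at depth $\tau$ the weight $\ell^{-\tau}$. By~\eqref{eq:chain}, the weighted average of $1-h$ over the leaves is $C$. Leaves with $h\ge1-\theta$ contribute at most $\theta$. The other frozen leaves have total weight $A_T/N\le\delta/4$. The good leaves therefore have weight at least $C-\theta-\delta/4$. By~\eqref{eq:r}, the tail has $O(\delta WN/\ln(1/\delta))$ bits. Hence the rate is at least $C-\delta$.

\emph{Constraint length and length.} Every bit of a frozen leaf defines a check. The checks of one leaf are supported on disjoint intervals, so at most one of them straddles a given cut. Thus at most $J$ such checks are open at any time, regardless of $W$. Since $t=O(z\ln(1/\delta))$,
\begin{align*}
\nu&\le J+O(r)=O\left(z\delta^{-1-\beta}\ln^2(1/\delta)\right),\\
n&\le2WN=O\left(z\delta^{-2-\beta}\ln^3(1/\delta)\right).
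\end{align*}
As $\beta<\alpha$, these give the required bounds.

\emph{Error probability.} First let $x$ be uniform on $\F_2^{WN}$ and reveal the frozen vectors to the decoder. Consider a good leaf, and replace all earlier decisions by the true values. The bits of the leaf and their side information are independent copies of its pair. The hard decisions are thus wrong independently, each with probability at most $\theta$. Since $\beta<1$, we have $WN\theta\le t/\mathrm{e}^2$. The probability of more than $t$ errors is at most
\[
(\mathrm{e}WN\theta/t)^t\le\mathrm{e}^{-t}\le\mathrm{e}^{-z}/(2J).
\]
If this happens at no leaf and the tail is decoded, then all decisions are correct, by induction along the traversal. The error probability is therefore at most $\mathrm{e}^{-z}/2+\mathrm{e}^{-z-1}\le\mathrm{e}^{-z}$.

Some value of the frozen vectors attains this bound, and it defines a coset of our code. By the symmetry of the channel, the receiver can turn the output for a codeword into the output for its translate in that coset. Hence the linear code has a decoder with $\FER\le\mathrm{e}^{-z}$.

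\emph{Complexity.} The vectors at each depth have at most $WN$ bits in total. Each bit costs $O(1)$ operations, because $\ell$ is constant, and there are $T=O(\ln(1/\delta))$ depths. The leaves have $WN$ bits in total, so Lemma~\ref{lem:tail} adds $O(dWN)$ operations. This completes the proof of Theorem~\ref{thm:main}.\hfill\IEEEQED

\section{Error Exponent Under Linear-Time Decoding}
\label{sec:exp}

In this section, we fix the rate and let the constraint length grow. Let
\begin{align*}
E_0(s)&=-\log_2\int\Big(\tfrac12\textstyle\sum_xw(y|x)^{\frac1{1+s}}\Big)^{1+s}\der y,\\
\Er(R)&=\max_{0\le s\le1}\left(E_0(s)-sR\right)
\end{align*}
be Gallager's function and the random coding exponent~\cite{Gall68}, and define
\[
I(R)=\int_0^R\frac{\der x}{\Er(x)}.
\]
Since $E_0'(0)=C$ and $E_0''(0)=-V\ln2$, as $\delta\to0$ we have
\begin{equation}
\Er(C-\delta)\sim\frac{\delta^2}{2V\ln2},\qquad I(C-\delta)\sim\frac{2V\ln2}{\delta}.
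\label{eq:near}
\end{equation}

\begin{theorem}
\label{thm:exp}
Consider a BMS channel with capacity $C\in(0,1)$.

(a) Let $0<R<C$ and $0<\rho<1/I(R)$. There is $A$ such that, for every large $\nu$, some linear code of rate at least $R$, constraint length at most $\nu$, and length at most $A\nu$ has $\FER\le2^{-\rho\nu}$, with at most $A$ encoding and decoding operations per bit.

(b) There is $c$, depending only on the channel, with the following property. For every small $\delta$ and every $z\ge z_0(\delta)$, some linear code of rate at least $C-\delta$, constraint length at most $cz/\delta$, and length at most $cz/\delta^2$ has $\FER\le\mathrm{e}^{-z}$. Its number of operations per bit is bounded in terms of $\delta$ and the channel alone.
\end{theorem}

By~\eqref{eq:near}, part (a) gives error probability $\exp(-(1-o(1))\delta\nu/(2V))$ when $\nu\to\infty$ and then $\delta\to0$. This exponent is one quarter of the limit $2\delta\nu/V$ in~\eqref{eq:conv}, which random convolutional codes attain under Viterbi decoding~\cite{Vite67}.

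\subsection{Multilevel Concatenation With Few Outer Checks}

We use the construction of Blokh and Zyablov~\cite{Blok82} with Forney's reliability weights~\cite{Forn66}. It is made linear-time by expanders, as in~\cite{Alon95,Guru05,Wang09}. The point here is that only the outer redundancy contributes appreciably to the constraint length, and that this redundancy can be made small in proportion to the block exponent.

\begin{lemma}
\label{lem:bz}
Let $0<R'<C$, $0<E<\Er(R')$, and $I>I(R')$. There is an unbounded increasing sequence of integers $n$, with consecutive ratios tending to one, and for each $n$ a linear code with dimension at least $(R'-EI)n$, length at most $(1+c_0E)n$, and
\[
\nu\le EIn,\qquad\FER\le2^{-En}.
\]
It is encoded and decoded in $O(n)$ operations. The constant $c_0$ depends only on the channel.
\end{lemma}

\begin{IEEEproof}
For $j=1,\ldots,J$, put $E_j=\Er(jR'/J)$ and $\phi_j=(E+\eta)/E_j$. Choose $J$ large and $\eta\in(0,E]$ small, so that $\phi_j+\eta<1$ for all $j$ and
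\begin{equation}
\frac{R'}{J}\sum_{j=1}^J(\phi_j+\eta)+2\eta\le EI .
\label{eq:budget}
\end{equation}
Let $\zeta>0$ be a small constant, specified below. There is $\Delta$ such that, for every square $M$, some $\Delta$-regular bipartite multigraph with $M$ vertices on each side has normalized second singular value at most $\eta\sqrt\zeta$. Powers of the Margulis graphs have this property~\cite[Sec.~8]{Hoor06}. Take a large constant $q$ with $2^q\ge\Delta$, and put
\[
k=\Delta q,\qquad b=\lceil Jk/R'\rceil,\qquad n=Mb .
\]
For large $q$ we have $R'-\eta\le Jk/b\le R'$.

\emph{Inner code.} A $Jk\times b$ matrix $G$ encodes $J$ symbols of $k$ bits, one for each level. Its first $jk$ rows form a matrix $G_j$. Let $s>0$ attain the maximum that defines $E_j$. For a transmitted message $m$, put
\[
\Gamma_j=\Bigg(\sum_{m'\ne m}\left(\frac{w(Y|m'G_j)}{w(Y|mG_j)}\right)^{\frac1{1+s}}\Bigg)^{s}.
\]
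By symmetry, the law of $\Gamma_j$ does not depend on $m$. For a uniformly random $G$, Jensen's inequality gives Gallager's bound
\[
\E\Gamma_j\le2^{sjk-bE_0(s)}\le2^{-bE_j}.
\]
Fix $G$ with $\E\Gamma_j\le J2^{-bE_j}$ for all $j$. For large $q$ it has full rank, since otherwise $\Gamma_J\ge1$ always.

\emph{Outer codes.} Place an inner codeword at each left vertex. Split its level-$j$ symbol into $\Delta$ elements of $\F_{2^q}$, one for each edge. At every right vertex, require the level-$j$ elements to form a word of a Reed--Solomon code with minimum distance $d_j=\lfloor(\phi_j+\eta)\Delta\rfloor+1$.

Let $u_j$ consist of all $Mk$ bits of level $j$. Append the tail of Lemma~\ref{lem:tail} with $t=\lceil\zeta Mk\rceil$ and $z=En\ln2+1$. Its parameter $r$ is $O(\zeta\ln(1/\zeta)n)$. We choose $\zeta$ so small that $r\le\eta n$ and that the tail adds at most $\eta n$ to the constraint length. The length is then at most $(1+c_0E)n$.

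There are at most $n(R'/J)\sum_j(\phi_j+\eta)$ binary Reed--Solomon checks, and at most $b$ inner checks straddle any cut. For large $M$, the bounds on the dimension and on $\nu$ follow from~\eqref{eq:budget}.

\emph{Decoding.} We decode the levels in the order $J,\ldots,1$. At level $j$, subtract the higher levels, which we may take to be correct in the error analysis. In inner block $i$, find the most likely message for $G_j$. Let $Q_i\ge1$ be the ratio of the two largest likelihoods, and put
\[
a_i=\min\left\{1,\frac{s\log_2Q_i}{(1+s)bE_j}\right\}.
\]
Let $f_i=1-a_i$ if the message is correct, and $f_i=1+a_i$ otherwise. In the first case $\Gamma_j\ge Q_i^{-s/(1+s)}$, and in the second $\Gamma_j\ge Q_i^{s/(1+s)}$. In both cases,
\[
2^{bE_jf_i}\le1+2^{bE_j}\Gamma_j .
\]
The blocks are independent given the codeword, so for large $q$
\begin{equation}
\Pr\Big\{\sum_if_i>\phi_jM\Big\}\le\frac{(1+J)^M}{2^{(E+\eta)n}}\le2^{-(E+\eta/2)n}.
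\label{eq:chern}
\end{equation}

Suppose that $\sum_if_i\le\phi_jM$. The $f_i$ lie in $[0,2]$, so their empirical variance is at most one. By the singular value bound and Chebyshev's inequality, at all but $\zeta M$ right vertices the incident values $f_i$ sum to at most $(\phi_j+\eta)\Delta<d_j$.

Each right vertex selects the Reed--Solomon word of least cost. An edge from block $i$ costs $1-a_i$ if the word agrees there with the inner decision, and $1+a_i$ otherwise. The costs of two distinct words sum to at least $2d_j$, and the cost of the true word is at most the sum of the incident $f_i$. Thus all but $\zeta M$ vertices decide correctly. The resulting estimate of $u_j$ has at most $t$ errors, and Lemma~\ref{lem:tail} corrects them.

A union bound over the levels in~\eqref{eq:chern} and over the tail gives $\FER\le2^{-En}$ for large $M$. All local encodings and searches have constant size, so the total cost is $O(n)$.
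\end{IEEEproof}

\subsection{Choice of the Parameters}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exp}]
The codes of Lemma~\ref{lem:bz} have rate at least $R'-EI-c_0E$.

For (a), choose $R'>R$ and $I$ with $I(R')<I<1/\rho$. Take $E$ small enough for the rate to be at least $R$. Let $n$ be the largest member of the sequence with $EIn\le\nu$. Then $En\ge\rho\nu$ for large $\nu$.

For (b), take $R'=C-\delta/2$, $I=2I(R')$, and $E=c_1\delta^2$. By~\eqref{eq:near}, a small constant $c_1$ that depends only on the channel ensures $E<\Er(R')$ and $EI+c_0E\le\delta/2$. Let $n$ be the least member of the sequence with $En\ln2\ge z$. For large $z$, we have $n=O(z/\delta^2)$ and $EIn=O(z/\delta)$.
\end{IEEEproof}

\section{Error Exponent of Irregular SC-LDPC Codes Under Window Decoding}
\label{sec:bp}

We return to the BEC and ask whether a better degree distribution could give an SC-LDPC ensemble an exponent linear in $\delta$. We consider the randomized ensemble of~\cite{Kude11} with irregular degrees, all at least two. It has $L$ positions of $N$ bits and coupling width $\omega$. Its customary constraint length is $\omega N$, the span of its checks.

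Let $\Lambda$ be the variable degree polynomial from the node perspective, with mean degree $\bar d=\Lambda'(1)$ and maximum degree $\dmax$, and put $\lambda=\Lambda'/\bar d$. Let $\varrho$ be the check degree polynomial from the edge perspective, and put $\psi(x)=1-\varrho(1-x)$. Before termination, the design rate is $R=1-\bar d\int_0^1\varrho$.

Write $(Ay)_i=\omega^{-1}\sum_{k=0}^{\omega-1}y_{i+k}$. With erasure probability $\e_i$ at position $i$, and $\e_i=0$ outside the chain, density evolution starts from $y\equiv1$ and iterates
\begin{equation}
y_j\leftarrow\psi\Big(\frac1\omega\sum_{i=j-\omega+1}^{j}\e_i\,\lambda\big((Ay)_i\big)\Big).
\label{eq:de}
\end{equation}
After a fixed number of iterations, the expected fraction of erased bits at position $i$ converges to $\e_i\Lambda((Ay)_i)$ as $N\to\infty$~\cite{Kude11}. As in~\cite{Olmo15,Soko20}, we count only failures of linear size, so that the error floor plays no role.

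\begin{theorem}
\label{thm:bp}
Let $\e,\delta>0$, $\e+6\delta\le1$, and $R\ge1-\e-\delta$. Put
\[
K=\left\lceil\sqrt{\frac{\bar d}{\delta}\ln\frac{\dmax}{\delta}}+2\ln\frac{\dmax}{\delta}\right\rceil,
\]
and suppose that $L\ge15K\omega$. Consider full or windowed BP decoding over the BEC with erasure probability $\e$, with any number of iterations that does not depend on $N$. The probability $P$, over the code and the channel, that some position retains at least $\delta N/2$ erasures satisfies
\[
\limsup_{N\to\infty}\frac{-\ln P}{\omega N}\le\frac{540\,K\delta^2}{\e(1-\e)}.
\]
\end{theorem}

If $\bar d$ is polylogarithmic and $\dmax$ is polynomial in $1/\delta$, then for fixed $\e$ the bound is $\delta^{3/2}$ up to logarithmic factors. The reason is that a wave can always be stopped within $O(K)$ coupling widths. A short stretch of slightly worse channel therefore stops both waves.

\begin{IEEEproof}
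Put $\e^{(m)}=\e+2m\delta$ for $m=1,2,3$. Let $\mathcal T_m$ be the map~\eqref{eq:de} with $\e_i=\e^{(m)}$ for all $i\in\mathbb Z$. Following the potential method of~\cite{Yedl14}, define
\[
U_m(y)=\bar d\int_0^y\psi^{-1}(x)\,\der x-\e^{(m)}\Lambda(y).
\]
Let $y^*$ minimize $U_1$ on $[0,1]$, and put $\Lambda^*=\Lambda(y^*)$. Since $U_1(1)=1-R-\e^{(1)}\le-\delta$, we have $\e^{(1)}\Lambda^*\ge\delta$. Moreover,
\begin{equation}
U_2(y)-U_2(y^*)\ge2\delta\,(\Lambda^*-\Lambda(y)).
\label{eq:tilt}
\end{equation}

\emph{A standing profile.} Put $B=(6K+1)\omega$. Call a profile admissible if it takes values in $[0,y^*]$, equals $0$ for $j\le0$, and equals $y^*$ for $j>B$. Among admissible profiles, minimize
\begin{align*}
\mathcal E(y)={}&\sum_{j\ge1}\big(U_2(y_j)-U_2(y^*)\big)\\
&+\e^{(2)}\sum_{i\in\mathbb Z}\big((A\Lambda(y))_i-\Lambda((Ay)_i)\big).
\end{align*}
Choose a minimizer $y$ with the largest $\sum_{j=1}^By_j$. For $1\le j\le B$, the partial derivative in $y_j$ equals $\bar d\,(\psi^{-1}(y_j)-\psi^{-1}((\mathcal T_2y)_j))$. It is nonpositive whenever $y_j>0$. Hence
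\begin{equation}
y_j\le(\mathcal T_2y)_j\quad\text{for all }j\le B .
\label{eq:sub}
\end{equation}

This profile is nondecreasing. Indeed, let $S$ be the right shift, which changes $\mathcal E$ by a constant. Both $y\vee Sy$ and $S^{-1}(y\wedge Sy)$ are admissible. Since $\Lambda$ is convex, $\mathcal E$ is submodular, so their energies sum to at most $2\mathcal E(y)$. Thus $y\vee Sy$ is a minimizer, and it equals $y$ by our choice.

\emph{The profile rises quickly.} Put $b_k=y_{3\omega k}$. Delete the $\omega$ entries after index $3\omega k+\omega$ and close the gap, which gives an admissible profile. By~\eqref{eq:tilt}, the first sum in $\mathcal E$ decreases by at least $2\delta\omega(\Lambda^*-\Lambda(b_{k+1}))$. The second sum loses nonnegative terms and gains fewer than $\omega$ terms. Each new term is a gap in Jensen's inequality for values in $[b_k,b_{k+1}]$. Minimality therefore gives
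\[
2\delta(\Lambda^*-\Lambda(b_{k+1}))\le(b_{k+1}-b_k)\big(\Lambda'(b_{k+1})-\Lambda'(b_k)\big).
\]
Put
\[
r_k=1-\frac{b_k}{y^*},\qquad\mu_k=\frac{\Lambda'(b_{k+1})-\Lambda'(b_k)}{\Lambda'(y^*)}.
\]
Convexity gives $\Lambda^*-\Lambda(b_k)\ge r_k\Lambda^*$. Also $y^*\Lambda'(y^*)\le\bar d\Lambda^*$, because $y\Lambda'(y)/\Lambda(y)$ is nondecreasing. Hence
\[
2\delta r_{k+1}\le\bar d\,\mu_k(r_k-r_{k+1}).
\]
The $\mu_k$ sum to at most one, so at least $K$ of the first $2K$ are at most $1/K$. By the choice of $K$,
\begin{equation}
r_{2K}\le(1+2\delta K/\bar d)^{-K}\le\delta/\dmax .
\label{eq:rise}
\end{equation}

\emph{Stopping both waves.} Put $b=b_{2K}$ and $\tilde y=y\wedge b$. Since $\tilde y\ge(b/y^*)y$, \eqref{eq:rise} gives $\lambda(A\tilde y)\ge(1-\delta)\lambda(Ay)$. As $(1-\delta)\e^{(3)}\ge\e^{(2)}$, we conclude from~\eqref{eq:sub} that $\tilde y_j\le(\mathcal T_3\tilde y)_j$ for $j\le B$.

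The profile $\tilde y$ is constant from index $B-\omega$ onward, and $\mathcal T_3$ commutes with reflections. Therefore $\hat y_j=\tilde y_{\min\{j,2B-j\}}$ satisfies $\hat y\le\mathcal T_3\hat y$ everywhere. Its nonzero entries involve the erasure probabilities of at most $2B+\omega\le15K\omega$ consecutive positions.

Translate these positions into the chain and raise their erasure probability to $\e^{(3)}$. Density evolution then stays above $\hat y$. At some position, the limiting fraction of erased bits is at least
\[
\e^{(3)}\Lambda(b)\ge(1-\delta)\e^{(3)}\Lambda^*\ge\delta .
\]
Under this channel, the event in the theorem has probability $P'\ge\delta/3$ for large $N$. The same holds for a window decoder, which recovers no more than full BP with sufficiently many iterations. Finally, the Cauchy--Schwarz inequality gives
\[
P\ge(P')^2\left(1+\frac{36\delta^2}{\e(1-\e)}\right)^{-15K\omega N},
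\]
and the claim follows.
\end{IEEEproof}

\section{Conclusion}

We determined, up to a factor $\delta^{-\alpha}$, the constraint length and latency that low-complexity decoding requires near the capacity of a BMS channel, for all error probabilities below a fixed power of $\delta$. The exponent of the error probability is governed by $\min\{\delta\nu,\delta^2D\}$, as it is for decoders of unlimited complexity. For fixed $\delta$ and long codes, linear-time decoding attains this order exactly.

This puts the price of window decoding identified in~\cite{Soko20} in perspective. For regular SC-LDPC codes, the scaling law charges a factor of two in the exponent for the missing second wave. It places both decoders a factor of order $1/\delta$ below what efficient codes of the same constraint length can achieve. Recovering that factor takes a window of order $1/\delta$ constraint lengths and a code that can use it. Under the assumptions of Theorem~\ref{thm:bp}, randomized SC-LDPC ensembles cannot.

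Our codes are not low-density, some of their checks span the whole window, and the constants hidden in their complexity are large. It remains open whether the optimal constraint length can be approached efficiently on general BMS channels when every check has span $O(\nu)$, and whether polynomial-time decoding can close the remaining factor of four in the exponent.

\end{document}
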